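# How Many Regressors Can Be Used? A Lindeberg Condition for Inference on Projection Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when *any* estimator of linear projection coefficients can have the usual normal limit, with the sandwich variance, as the number of regressors $K$ grows. The limit is required to hold uniformly over regressions whose errors satisfy moment bounds and whose approximation error is at most $\delta$ in $L^p$, up to a root-$n$ perturbation. We introduce a Lindeberg-type index $L_n$ of the regressor distribution. For an arbitrary sequence of regressor distributions, $L_n\to0$ is necessary for the limit to be attainable for all contrasts (for finite $p$, under a compatibility condition), and $L_n\log n\to0$ is sufficient. The logarithm cannot be removed in general. Sufficiency is shown by one explicit estimator, which uses $\delta$ and $p$ but no knowledge of the regressor distribution. As an application we find the exact trade-off between moments and regressors. Over designs whose standardized linear combinations have $q\in(2,4)$ bounded moments, with a bounded and non-vanishing approximation error, the limit is attainable if and only if $K=o(n^{3(q-2)/(2(q-1))})$.

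## 1 Introduction

Hansen (2016) proves asymptotic normality of least squares with a growing number of regressors, using moment conditions in place of boundedness. The permitted growth of $K$ slows as moments are removed, and he reads this as an inherent trade-off. His conditions, however, are sufficient conditions for one estimator. They leave open whether the trade-off belongs to the proof, to least squares, or to the statistical problem.

This paper identifies the part which belongs to the problem. Let $\ell$ be the population leverage of an observation, and let $\alpha$ range over the linear combinations of the regressors with unit second moment. Let $\delta$ bound the approximation error in $L^p$, and let $p'$ be the conjugate exponent. Our results are expressed through

$$
L_n=\sup_\alpha\ \mathbb E\min\left\{\frac{\alpha^2\ell}{n},\ \ \alpha^2+\left|\sqrt n\,\delta\,\alpha\right|^{p'}\right\}.
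$$

The first term in the minimum is the cost of using an observation, whose fitted value must be learned from the other observations. The second is the cost of discarding it, which loses information and changes the estimand.

Our first theorem is an impossibility result. Unless $L_n\to0$, there is a sequence of contrasts for which no estimator has the usual normal limit uniformly over the model, even if the regressor distribution is known. For $p=\infty$ the theorem requires nothing of the regressors beyond a finite, nonsingular second moment matrix. For finite $p$ it needs a compatibility condition.

Our second theorem is a converse. Under moment bounds on the errors, one estimator has the usual limit and a consistent standard error whenever $L_n\log n\to0$. The sample design matrix need not converge. The two theorems apply design by design, to parametric and sieve regression alike.

Our third theorem computes the trade-off. Suppose that every $\alpha$ has $q\in(2,4)$ bounded moments, that $p$ is large enough for the error moment bounds, and that $K\log n=o(n)$. Then the limit is attainable over this class exactly when

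$$
\frac Kn\left(1+\sqrt n\,\delta\right)^{(4-q)/(q-1-q/p)}\to0 .
$$

For example, with multivariate $t$ regressors with three degrees of freedom and bounded misspecification, the threshold is $K=o(n^{3/4})$. The sample design matrix already diverges beyond $n^{1/3}$.

Three limitations should be noted. Our estimator is not least squares, and it requires the bound $\delta$ and the exponent $p$. The necessary condition concerns all contrasts together, so a particular contrast may remain estimable when it fails. For general designs the necessary and sufficient conditions differ by a factor $\log n$.

The distribution theory of series least squares is developed in Andrews (1991), Newey (1997), Belloni et al. (2015), Chen and Christensen (2015), and Hansen (2016). Under fixed misspecification least squares can have a bias of order $K/n$, and Kuchibhotla et al. (2020) obtain its normality for $K$ up to about $\sqrt n$. The closest results to ours remove this bias. Chang et al. (2023) reach $K=o(n^{2/3})$, up to logarithms, when the linear combinations have twelve moments. Liu et al. (2017), building on the higher-order influence functions of Robins et al. (2008), come within a power of $\log n$ of $K=n$ for bases with $\ell\le CK$; see also Liu and Li (2023). We know of no earlier necessary condition which applies design by design, nor of a sharp threshold with fewer than four moments.

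Several ingredients are borrowed. Repeated correction with a pilot inverse design matrix is the idea of Liu et al. (2017). Weights built sequentially from a running imbalance appear in Deshpande et al. (2018). The pilot matrix is a scatter estimator of the type in Maronna (1976). The untruncated quantity $\sup_\alpha\mathbb E(\alpha^2\ell)$ is familiar from Bach and Moulines (2013), and its sample version appears in Hansen's Lemma 6. The lower bound uses Le Cam's two-point method with a diffuse prior.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathbb E(Y;S)$ for $\mathbb E(Y1_S)$. Matrix inequalities are in the semidefinite order. The constants $c$ and $C$ do not depend on $n$.

## 2 Linear Projection

Let $(y_i,z_i)$, $i=1,\dots,n$, be iid with $\mathbb Ey^2<\infty$, and let $x_i=x_K(z_i)\in\mathbb R^K$. We call the law of $z$, together with the map $x_K$, the *design*. All of these objects may change with $n$. Throughout, $Q=\mathbb E(xx')$ is finite and nonsingular.

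The projection coefficient, projection error and approximation error are

$$
\beta=Q^{-1}\mathbb E(xy),\qquad u=y-x'\beta,\qquad r=\mathbb E(u\mid z).
$$

The parameter of interest is $a'\beta$ for a known $a\neq0$. Its sandwich variance is

$$
V=a'Q^{-1}\mathbb E(xx'u^2)Q^{-1}a .
$$

For a unit vector $v$ set

$$
\alpha=v'Q^{-1/2}x,\qquad \ell=x'Q^{-1}x .
$$

Thus $\mathbb E\alpha^2=1$, $\alpha^2\le\ell$ and $\mathbb E\ell=K$.

Fix $2<p\le\infty$, let $1/p+1/p'=1$, and let $\delta=\delta_n\in[0,1]$. Define

$$
L(m,\tau)=\sup_{\|v\|=1}\mathbb E\min\left\{\frac{\alpha^2\ell}{m},\ \alpha^2+|\tau\alpha|^{p'}\right\},\qquad L_n=L(n,\sqrt n\,\delta).
$$

We also use a slightly larger index. Let $J=\lceil\log n\rceil$, $k_0=1$, $k_j=\min(j^2,J)$ for $j\geq1$, and $\tau_j=2^{-j}\sqrt n\,\delta$. Set

$$
L_n^*=\max_{0\le j\le J}L(n/k_j,\tau_j).
$$

The function $L$ increases in $\tau$, and $L(m/k,\tau)\le kL(m,\tau)$ for $k\ge1$. Hence

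$$
L_n\le L_n^*\le JL_n. \tag{1}
$$

## 3 Assumptions

Fix $t>2$, and fix a constant $D$ larger than the $L^t$ norm of a standard normal variable.

**Assumption 1.**

1. For every unit $v$, $\mathbb E(\alpha^2|u|^t)\le D^t$ and $\mathbb E(\alpha^2u^2)\ge D^{-2}$.
2. $r=r_1+r_2$, where $\|r_1\|_p\le\delta$ and $\|r_2\|_2\le n^{-1/2}$.

The upper bound in Assumption 1.1 holds, for suitable $D$, if $\mathbb E(|u|^t\mid z)$ is bounded. It also holds for some $t>2$ if $\|\alpha\|_q$ and $\|u\|_s$ are bounded with $1/q+1/s<1/2$. Conditional variances may therefore be unbounded. Jensen's inequality under the probability measure $\alpha^2d\mathbb P$ gives $\mathbb E(\alpha^2u^2)\le D^2$.

Assumption 1.2 covers a misspecified parametric model ($\delta$ fixed) and a sieve ($\delta\to0$). It bounds the error of the linear projection, whereas Hansen (2016) bounds the error of the best $L^p$ approximation. The term $r_2$ admits root-$n$ perturbations, as in the usual definition of a regular estimator. There is no restriction on $\beta$.

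The necessary condition uses one further assumption.

**Assumption 2.** For some constant $B$, $\mathbb E(\alpha^2|f|^t)\le B^t$ for every unit $v$ and every $f(z)$ with $\|f\|_p\le\delta$.

This says that the approximation errors allowed by Assumption 1.2 are compatible with Assumption 1.1. It is automatic when $p=\infty$. By Hölder's inequality it also holds if $\|\alpha\|_q$ is bounded and $2/q+t/p\le1$. By the Schwarz and Jensen inequalities it implies, for any event $S$ determined by $z$,

$$
\delta\|\alpha1_S\|_{p'}=\sup_{\|f\|_p\le\delta}\mathbb E(\alpha f;S)\le B\,\mathbb P(S)^{1/2}. \tag{2}
$$

## 4 Distribution Theory

We say that a sequence of designs *admits the normal limit* if, for every sequence $a\ne0$, there are estimators $T_n$ such that

$$
\sqrt n\,V^{-1/2}(T_n-a'\beta)\to_dN(0,1)
$$

along every sequence of distributions which have these designs and satisfy Assumption 1. Equivalently, the convergence is uniform over these distributions. The estimators may depend on the designs.

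### 4.1 A Necessary Condition

**Theorem 1.** If a sequence of designs satisfies Assumption 2 and admits the normal limit, then $L_n\to0$.

Theorem 1 is not a worst-case statement about a class of regressors. It applies to whichever designs are at hand. The obstruction is that a change in the regression function at high-leverage points can be imitated, within the sample, by a small change in $\beta$.

### 4.2 A Sufficient Condition

Split the sample into three folds of size $N=\lfloor n/3\rfloor$. Let $I_0$ be the second fold, with $n_0=N$. Let $I_1,\dots,I_J$ be disjoint subsets of the third fold, of sizes $n_j=\lfloor N/(3k_j)\rfloor$. This is possible because $\sum_{j=1}^J1/k_j<3$.

*Pilot.* On the first fold compute the least squares coefficient $\tilde\beta$ and the sample design matrix $\hat Q$. Summing over that fold, define

$$
H(M)=\frac1N\sum_i x_ix_i'\min\left\{1,\frac{n}{J\,x_i'M^{-1}x_i}\right\}.
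$$

Let $\hat M$ be the limit of $\hat Q,H(\hat Q),H(H(\hat Q)),\dots$, and set $\Omega=\hat M^{-1}$. If a singular matrix arises, define the estimates arbitrarily.

*Weights.* For $b\ne0$ write $\hat\alpha=b'\Omega x/(b'\Omega b)^{1/2}$ and $\hat\ell=x'\Omega x$. Define

$$
\gamma_j(x;b)=b'\Omega x\cdot1\left\{\frac{\hat\alpha^2\hat\ell}{n/k_j}\le\hat\alpha^2+|\tau_j\hat\alpha|^{p'}\right\},
$$

and set $\gamma_j(x;0)=0$. An observation is kept when that is the cheaper of the two options in the index.

*Recursion.* Starting from $b_0=a$, set

$$
b_{j+1}=b_j-\frac1{n_j}\sum_{i\in I_j}\gamma_j(x_i;b_j)x_i,
\qquad
T(a)=\sum_{j=0}^J\frac1{n_j}\sum_{i\in I_j}\gamma_j(x_i;b_j)y_i+b_{J+1}'\tilde\beta .
$$

The vector $b_j$ is the part of the contrast which the earlier blocks have not accounted for.

*Variance.* Let $T^\circ(a)$ be the same estimator with block $I_0$ omitted, so that the recursion starts from $b_1=a$. Set

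$$
\tilde V=\frac1N\sum_{i\in I_0}\gamma_0(x_i;a)^2\,\hat u_i^2,\qquad \hat u_i=y_i-T^\circ(x_i).
$$

Finally, let $\hat\theta$ and $\hat V$ be the averages of $T(a)$ and $\tilde V$ over the three cyclic rotations of the folds.

**Theorem 2.** Suppose that Assumption 1 holds and $L_n^*\to0$. Then for every sequence $a\neq0$,

$$
\sqrt n\,V^{-1/2}(\hat\theta-a'\beta)=\frac1{\sqrt{nV}}\sum_{i=1}^na'Q^{-1}x_iu_i+o_p(1)\to_dN(0,1),
$$

and $\hat V/V\to_p1$. In particular, these conclusions hold under Assumption 1 if $L_n\log n\to0$.

Theorems 1 and 2 together determine, to within a factor $\log n$ in the index, which designs satisfying Assumption 2 admit the normal limit. To the same accuracy, nothing is gained by knowing the design. As in Hansen's Theorem 7, the result carries over to a linear functional of the regression function once the approximation bias is included in the centering.

The logarithm is needed for some designs.

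**Proposition 1.** Let $x$ consist of the indicators of $K=\lceil2n/\log n\rceil$ equally likely cells. Then $L_n\log n=O(1)$, but the designs do not admit the normal limit.

## 5 Growth Rates

### 5.1 Moments of Linear Combinations

Let $\mathcal D(q,\kappa)$ be the class of designs with $\|\alpha\|_q\le\kappa$ for every unit $v$. If $q\ge4$ then $L_n\le\kappa^4K/n$. In that case $K\log n=o(n)$ suffices, whatever the values of $q$ and $\delta$. With fewer moments the answer changes. Define

$$
\nu=\frac{4-q}{q-1-q/p},\qquad R_n=\frac Kn\left(1+\sqrt n\,\delta\right)^\nu .
$$

**Theorem 3.** Let $2<q<4$, $\kappa\ge2$ and $2/q+t/p\le1$.

1. If $R_n\to0$ and $K\log n=o(n)$, then $L_n^*\to0$ for every sequence of designs in $\mathcal D(q,\kappa)$, so Theorem 2 applies.
2. If $R_n\not\to0$, some sequence of designs in $\mathcal D(q,\kappa)$ does not admit the normal limit.
3. If $K\le n$ and $\sqrt n\,\delta\ge1$, there is a design in $\mathcal D(q,\kappa)$ with $Q=I$ for which every estimator $T$ of the first coefficient satisfies
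$$
\sup\ \mathbb P\left(\sqrt n\,|T-\beta_1|\ge cR_n^{1/(2+\nu)}\right)\ge\frac13 .
$$
The supremum is over distributions with this design which satisfy Assumption 1, and $c>0$ depends only on $q,p,t,\kappa,D$.
4. Let $x$ be centered multivariate $t$ with $q$ degrees of freedom, and suppose $2/q+t/p<1$ and $K\log n=o(n)$. Then the designs admit the normal limit if and only if $R_n\to0$.

The side condition $K\log n=o(n)$ follows from $R_n\to0$ whenever $\sqrt n\,\delta\ge(\log n)^{1/\nu}$. In that range Theorem 3 is exact, with no logarithmic gap. Part 3 shows that when $R_n\to\infty$ the root-$n$ rate itself is lost.

For fixed $\delta>0$ the condition is $K=o(n^{1-\nu/2})$. When $p=\infty$ the exponent is $3(q-2)/(2(q-1))$. It equals $1/2$ at $q=2.5$ and $3/4$ at $q=3$, and it tends to one as $q\uparrow4$. The threshold depends on the approximation error through $\delta$ and $p$. It does not depend on $t$, so further moments of the noise do not permit more regressors.

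### 5.2 Moments of the Norm

Sieve bases usually lie outside $\mathcal D(q,\kappa)$ for fixed $\kappa$. They are instead described by a bound $\|\ell^{1/2}\|_q\le\zeta_K$, as in Hansen (2016).

**Corollary 1.** Under Assumptions 1 and 2, the conclusions of Theorem 2 hold if

$$
\mathbb E\left(\ell;\ \ell>\varepsilon n/\log n\right)\to0\quad\text{for every }\varepsilon>0. \tag{3}
$$

In particular, they hold if $\|\ell^{1/2}\|_q\le\zeta_K$ for some $q>2$ and $\zeta_K^{2q/(q-2)}\log n=o(n)$.

Condition (3) is Hansen's condition for convergence of the design matrix, with $\log n$ in place of $\log2K$. Corollary 1 has no counterpart of his Assumption 2.5, which forces $K=o(\sqrt n)$ when the approximation error does not vanish.

The exponent $2q/(q-2)$, on the other hand, cannot be improved by any estimator. Take $p=\infty$ and a single dummy regressor with success probability $\pi$. Then $\|\ell^{1/2}\|_q^{2q/(q-2)}=1/\pi$ and $L_n\ge\min\{1,1/(n\pi)\}$. Theorem 1 therefore requires $\|\ell^{1/2}\|_q^{2q/(q-2)}=o(n)$.

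## 6 Proof of Theorem 1

By a linear change of coordinates we take $Q=I$ and $a=v$, a unit vector.

For a square-integrable $r(x)$ with $\mathbb E(xr)=0$, let $\mathbb P_{\beta,r}$ be the law of the sample when $y=x'\beta+r(x)+e$ and $e$ is standard normal and independent of $z$. Its projection coefficient is $\beta$, and $V=1$ when $r=0$. Let $X$ be the $n\times K$ regressor matrix, and let $r(X)$ be the vector with entries $r(x_i)$.

**Lemma 1.** Let $b=b(X)$ satisfy $\sqrt n\,v'b=s$ for a constant $s$, and set $d=\mathbb E\|r(X)-Xb\|$. For any estimator $T$ and any real $w$,

$$
\inf_\beta\mathbb P_{\beta,r}\left(\sqrt n(T-v'\beta)\le w\right)\le\sup_\beta\mathbb P_{\beta,0}\left(\sqrt n(T-v'\beta)\le w-s\right)+\frac d{\sqrt{2\pi}} .
$$

**Proof.** Condition on $Z=(z_1,\dots,z_n)$. Under $(\beta-b,r)$ and under $(\beta,0)$ the responses are normal with identity covariance, and their means differ by $r(X)-Xb$. The total variation distance is at most $\|r(X)-Xb\|/\sqrt{2\pi}$. Hence

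$$
\mathbb P_{\beta-b,r}\left(\sqrt n(T-v'(\beta-b))\le w\mid Z\right)\le\mathbb P_{\beta,0}\left(\sqrt n(T-v'\beta)\le w-s\mid Z\right)+\frac{\|r(X)-Xb\|}{\sqrt{2\pi}} .
$$

Integrate over $\beta\sim N(0,\omega^2I)$. Replacing $\beta-b$ by $\beta$ on the left changes the integral by at most $\min(1,\|b\|/\omega)$. Take expectations over $Z$ and let $\omega\to\infty$. ∎

The next lemma constructs $b$. Each observation is given a correction of its own, which disturbs the other observations only through mean-zero noise.

**Lemma 2.** Let $h(x)$ and $f(x)$ be square integrable with $\mathbb E(f^2/\ell)<\infty$, where $0/0=0$. For any $s$ there is $b(X)$ with $\sqrt n\,v'b=s$ and

$$
\mathbb E\left\|n^{-1/2}h(X)-Xb\right\|\le\left\{\mathbb E(s\alpha-h-f)^2+n\,\mathbb E\frac{f^2}\ell\right\}^{1/2}+\left\{n\,\mathbb E\frac{\alpha^2f^2}{\ell^2}\right\}^{1/2}. \tag{4}
$$

**Proof.** Let $\xi_i=f(x_i)x_i/\ell_i$ and $\bar\xi=\mathbb E\xi_i$. Define $b^\circ$ by

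$$
\sqrt n\,b^\circ=sv-\sum_{j=1}^n\xi_j+(n-1)\bar\xi .
$$

Since $x_i'\xi_i=f(x_i)$,

$$
h(x_i)-\sqrt n\,x_i'b^\circ=\{h(x_i)+f(x_i)-s\alpha_i\}+x_i'\sum_{j\ne i}(\xi_j-\bar\xi).
$$

The last term has mean zero given $x_i$. Because $Q=I$, its second moment is at most $n\mathbb E\|\xi\|^2=n\mathbb E(f^2/\ell)$. Thus $\mathbb E\|n^{-1/2}h(X)-Xb^\circ\|$ is at most the first term of (4).

Next let

$$
W=s-\sqrt n\,v'b^\circ=\sum_jv'(\xi_j-\bar\xi)+v'\bar\xi .
$$

Then $\mathbb EW^2\le n\mathbb E(v'\xi)^2=n\mathbb E(\alpha^2f^2/\ell^2)$. Take $b=b^\circ+Wv/\sqrt n$. Since $\mathbb E\|Xv\|^2=n$, the Schwarz inequality bounds $\mathbb E\|X(b-b^\circ)\|$ by the second term of (4). ∎

**Proof of Theorem 1.** Call a sequence $h$ *admissible* if $\mathbb E(xh)=0$ and, for every sufficiently small fixed $\eta>0$, the laws $\mathbb P_{\beta,\eta h/\sqrt n}$ satisfy Assumption 1 for large $n$. The sequence $h=0$ is admissible.

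Let $h$ be admissible and $\sqrt n\,v'b=1$, and put $d_n=\mathbb E\|n^{-1/2}h(X)-Xb\|$. Apply Lemma 1 to $r=\eta h/\sqrt n$ and $\eta b$, with $w=0$. The uniform normal limit gives

$$
\tfrac12\le\Phi(-\eta)+\eta\liminf d_n/\sqrt{2\pi}.
$$

Letting $\eta\downarrow0$,

$$
\liminf d_n\ge1. \tag{5}
$$

This holds for every sequence of unit vectors $v$, and along every subsequence. We use it three times.

*Step 1: $\alpha$ satisfies the classical Lindeberg condition.* Take $h=0$ and $b=v/\sqrt n$, and let $S_n=n^{-1}\sum\alpha_i^2$. Since $\mathbb ES_n=1$, (5) gives

$$
\mathbb E(S_n^{1/2}-1)^2=2-2\,\mathbb ES_n^{1/2}\to0 .
$$

So $S_n\to_p1$ and $(\mathbb Ee^{-\alpha^2/n})^n\to e^{-1}$. Equivalently, $n\mathbb E(e^{-\alpha^2/n}-1+\alpha^2/n)\to0$. As $e^{-y}-1+y\ge c\min(y,y^2)$ for $y\ge0$, we find

$$
\varepsilon_n^3:=\mathbb E\{\alpha^2\min(1,\alpha^2/n)\}\to0 .
$$

With $G=\{\alpha^2\le\varepsilon_nn\}$, it follows that

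$$
\mathbb E(\alpha^2;G^c)\to0,\qquad n\mathbb P(G^c)\to0. \tag{6}
$$

*Step 2: high leverage carries little variance.* In Lemma 2 take $s=1$, $h=0$ and $f=\alpha\ell1_G/(n+\ell)$. The first brace in (4) equals $1-\mathbb E(\alpha^2\ell/(n+\ell);G)$, and the second is at most $\varepsilon_n$. By (5) and (6), $\mathbb E(\alpha^2\ell/(n+\ell))\to0$. The sequence $v$ was arbitrary, so

$$
\sup_v\mathbb E\{\alpha^2\min(1,\ell/n)\}\to0. \tag{7}
$$

In particular, $Q_0=\mathbb E(xx';\ell\le n)$ satisfies $\|Q_0-I\|\to0$.

*Step 3: high leverage carries little bias.* Let $\tau=\sqrt n\,\delta$ and

$$
\phi=\min\{\alpha^2\ell/n,\ |\tau\alpha|^{p'}\}\,1(\ell>n).
$$

The integrand of $L_n$ is at most $\alpha^2\min(1,\ell/n)+\phi$. Suppose $L_n\not\to0$. By (7), along a subsequence there are unit vectors for which $\mathbb E\phi\ge c_0$, where $0<c_0\le1$.

Put $g_0=\phi/(\alpha\,\mathbb E\phi)$, with $g_0=0$ where $\alpha=0$. The two bounds in the definition of $\phi$ give

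$$
n\mathbb E(g_0^2/\ell)\le1/\mathbb E\phi,\qquad\|g_0\|_p\le\tau(\mathbb E\phi)^{-1/p'} .
$$

For the second, use $|\phi/\alpha|^p\le\tau^p\phi$ when $p<\infty$, and $|\phi/\alpha|\le\tau$ when $p=\infty$. Also $\mathbb E(\alpha g_0)=1$, so $\|\mathbb E(g_0x)\|\ge1$. Hence $g=g_0/\|\mathbb E(g_0x)\|$ vanishes on $\{\ell\le n\}$ and satisfies

$$
\|g\|_p\le\tau/c_0,\qquad n\mathbb E(g^2/\ell)\le1/c_0 .
$$

We now *redefine* $v$ as the unit vector $\mathbb E(gx)$, and let $\alpha$, $\varepsilon_n$ and $G$ refer to this new $v$. Set $\bar v=\mathbb E(gx;G)$. By (2), applied in every direction, and by (6),

$$
\|\bar v-v\|\le(B/c_0)\{n\mathbb P(G^c)\}^{1/2}\to0 .
$$

Let $\psi=1(\ell\le n)\,x'Q_0^{-1}\bar v$. Then $\mathbb E(\psi x)=\bar v$ and $\mathbb E(\psi-\alpha)^2\to0$. For large $n$, $\|\psi\|_2\le2$ and $|\psi|\le2\sqrt n$. With $\lambda=c_0/(1+c_0)$, take

$$
h=\lambda(\psi-g1_G),\qquad f=\lambda g1_G .
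$$

We check that $h$ is admissible. It is orthogonal to $x$. The function $\eta h/\sqrt n$ is the sum of $r_1=-\eta\lambda g1_G/\sqrt n$ and $r_2=\eta\lambda\psi/\sqrt n$. These satisfy

$$
\|r_1\|_p\le\eta\delta,\qquad\|r_2\|_2\le2\eta/\sqrt n,\qquad|r_2|\le2\eta .
$$

By Minkowski's inequality and Assumption 2, in every direction

$$
\{\mathbb E(\alpha^2|u|^t)\}^{1/t}\le\|e\|_t+\eta(B+2),
$$

which is at most $D$ for small $\eta$. Finally, $\mathbb E(\alpha^2u^2)\ge1$.

Apply Lemma 2 with $s=1$. Since $\alpha-h-f=\alpha-\lambda\psi$, the first brace in (4) is at most

$$
(1-\lambda)^2+\frac{\lambda^2}{c_0}+o(1)=\frac1{1+c_0}+o(1).
$$

Where $f\ne0$ we have $\alpha^2/\ell\le\varepsilon_n$, so the second brace is at most $\varepsilon_n/c_0$. This contradicts (5). ∎

**Proof of Proposition 1.** Here $\ell=K$, so $L_n\le K/n=O(1/\log n)$.

The expected number of empty cells is $K(1-1/K)^n=n^{1/2+o(1)}$. The indicators of emptiness are negatively correlated, so by Chebyshev's inequality some cell is empty with probability tending to one.

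Take $v=K^{-1/2}(1,\dots,1)'$, so that $\alpha=1$. If a cell is empty, choose $b$ supported on that cell with $\sqrt n\,v'b=1$. Then $Xb=0$. Otherwise choose $b=v/\sqrt n$, for which $\|Xb\|=1$. Thus $\mathbb E\|Xb\|\to0$. This contradicts (5) with $h=0$, whose derivation did not use Assumption 2. ∎

## 7 Proof of Theorem 2

The estimator is unchanged when $x$ and $a$ are multiplied by the same nonsingular matrix, and it is homogeneous in $a$. We therefore take $Q=I$, $\|a\|=1$ and $\alpha=a'x$. The term $j=J$ in $L_n^*$ gives

$$
\sup_{\|v\|=1}\mathbb E\{(v'x)^2\min(1,J\ell/n)\}\le L_n^* . \tag{8}
$$

We use the following consequence of the matrix Bennett inequality (Tropp, 2012, Theorem 6.1). Let $Y_i$ be independent, symmetric, mean-zero $K\times K$ matrices with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i^2\|\le\sigma^2$. Then for $s>0$,

$$
\mathbb P\left(\Big\|\sum Y_i\Big\|\ge s\right)\le2K\left(\frac{e\sigma^2}{Rs}\right)^{s/R}. \tag{9}
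$$

**Lemma 3.** Under the conditions of Theorem 2, $\|\Omega-I\|\to_p0$ and $\|\tilde\beta-\beta\|\to_p0$.

**Proof.** Summing (8) over an orthonormal basis gives $\mathbb E(\ell;\ell>n/J)\le KL_n^*$. Hence $K=\mathbb E\ell\le n/J+KL_n^*$, and $K\le2n/J$ for large $n$.

Fix $c\in\{1/2,2\}$. The weights in $H(cI)$ are $\min\{1,cn/(J\ell_i)\}$. By (8), $\|\mathbb EH(cI)-I\|\le2L_n^*$. Also by (8), the centered summands satisfy the conditions of (9) with $R=C/J$ and $\sigma^2=CL_n^*/J$. The bound in (9) is then at most $2n(eL_n^*/s)^{sJ/C}$, which tends to zero for each fixed $s$. Thus

$$
\|H(I/2)-I\|\to_p0,\qquad\|H(2I)-I\|\to_p0 .
$$

Work on the event where both norms are at most $1/2$. The map $H$ is continuous and order preserving. It satisfies $H(M)\le\hat Q$, and $H(cM)\le cH(M)$ for $c\ge1$. Since $\hat Q\ge H(I/2)\ge I/2$, the iterates starting from $\hat Q$ decrease and stay above $I/2$. Their limit satisfies $\hat M=H(\hat M)\ge H(I/2)$.

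Suppose $c=\|\hat M\|/2>1$. Then $\hat M\le H(2cI)\le cH(2I)\le(3c/2)I$, a contradiction. So $\hat M\le2I$, and therefore $\hat M\le H(2I)$. This proves the first claim.

On the same event, $\|\tilde\beta-\beta\|\le2\|N^{-1}\sum x_iu_i\|$. The second claim follows because $\mathbb E\|N^{-1}\sum x_iu_i\|^2\le KD^2/N\to0$. ∎

Choose $\eta_n\to0$ so that, with probability tending to one, $\|\Omega-I\|\le\eta_n\le1/2$ and $\|\tilde\beta-\beta\|\le1$. From here on, expectations are conditional on a first fold in this event, and all bounds are uniform over the event.

**Lemma 4.** There is a nonrandom sequence $\varepsilon_n\to0$ such that, for all $j\le J$ and all unit $b$, the weight $\gamma=\gamma_j(x;b)$ satisfies

1. $\mathbb E(\gamma^2\ell)\le\varepsilon_nn/k_j$,
2. $\mathbb E(\gamma-b'x)^2\le\varepsilon_n$,
3. $\{\mathbb E(\gamma u)\}^2\le\varepsilon_n4^j/n$,
4. $\mathbb E(\gamma^2u^2)\le4D^2$ and $\mathbb E(\gamma^2|u|^t)\le4D^t$.

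**Proof.** We have $\ell/2\le\hat\ell\le2\ell$, and $\hat\alpha=c\,v'x$ for a unit $v$ and some $c^2\le2$. Let $S$ be the event that the observation is discarded. The rule selects the smaller of two terms, so

$$
\mathbb E\left(\hat\alpha^2\hat\ell\,k_j/n;S^c\right)+\mathbb E\left(\hat\alpha^2+|\tau_j\hat\alpha|^{p'};S\right)\le4L_n^* . \tag{10}
$$

Note that $|b'\Omega x|\le\sqrt2|\hat\alpha|$. Part 1 follows from (10). So does part 2, because

$$
\gamma-b'x=(\Omega b-b)'x-b'\Omega x1_S .
$$

For part 3, $\mathbb E(xu)=0$ gives $\mathbb E(\gamma u)=-\mathbb E(b'\Omega x\,r;S)$. Use Hölder's inequality, Assumption 1.2, the identity $\delta=2^j\tau_j/\sqrt n$, and (10):

$$
|\mathbb E(\gamma u)|\le\sqrt2\left(\delta\|\hat\alpha1_S\|_{p'}+n^{-1/2}\|\hat\alpha1_S\|_2\right)\le\sqrt{2/n}\left\{2^j(4L_n^*)^{1/p'}+(4L_n^*)^{1/2}\right\}.
$$

Part 4 follows from $|\gamma|\le|(\Omega b)'x|$, $\|\Omega b\|\le2$ and Assumption 1.1. ∎

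**Proof of Theorem 2.** Let $U_j=n_j^{-1}\sum_{i\in I_j}\gamma_j(x_i;b_j)u_i$. Substituting $y_i=x_i'\beta+u_i$ and telescoping,

$$
T(a)-a'\beta=\sum_{j=0}^JU_j+b_{J+1}'(\tilde\beta-\beta). \tag{11}
$$

*The later blocks.* For large $n$ we have $n_j\ge n/(10k_j)$. Block $I_j$ is independent of $b_j$, and $\gamma_j$ is homogeneous in $b$.

Given $b_j$, the mean of $b_{j+1}$ is $\mathbb E\{(b_j'x-\gamma_j)x\}$. By Bessel's inequality and Lemma 4.2, its squared norm is at most $\varepsilon_n\|b_j\|^2$. By Lemma 4.1, the trace of its covariance matrix is at most $10\varepsilon_n\|b_j\|^2$. Put $\rho_n=11\varepsilon_n$. Using also Lemmas 4.3 and 4.4 and $k_j\le4^j$, we obtain

$$
\mathbb E\|b_{j+1}\|^2\le\rho_n\mathbb E\|b_j\|^2,\qquad\mathbb EU_j^2\le\frac{C4^j}n\,\mathbb E\|b_j\|^2 . \tag{12}
$$

Therefore

$$
\Big\|\sum_{j\ge1}U_j\Big\|_2\le Cn^{-1/2}\sum_{j\ge1}(4\rho_n)^{j/2}=o(n^{-1/2}).
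$$

The last term of (11) has $L^2$ norm at most $\rho_n^{J/2}$. This is $o(n^{-1/2})$ because $J\ge\log n$ and $\rho_n\to0$.

The same inequalities apply to the recursion which starts at $j=1$. They give

$$
\mathbb E\{T^\circ(b)-b'\beta\}^2\le C\|b\|^2/n\quad\text{for every }b\in\mathbb R^K. \tag{13}
$$

*The first block.* Write $\gamma=\gamma_0(x;a)$. By Hölder's inequality, Assumption 1.1, and Lemmas 4.2 and 4.4,

$$
\mathbb E\{(\gamma-\alpha)^2u^2\}\le\left\{\mathbb E(\gamma-\alpha)^2\right\}^{1-2/t}\left[\mathbb E\{(\gamma-\alpha)^2|u|^t\}\right]^{2/t}\to0 . \tag{14}
$$

By Lemma 4.3, the mean of $(\gamma-\alpha)u$ is $o(n^{-1/2})$. Thus

$$
T(a)-a'\beta=\frac1N\sum_{i\in I_0}\alpha_iu_i+o_p(n^{-1/2}).
$$

This also holds unconditionally, by Lemma 3. Averaging over the three rotations gives the stated expansion, since $D^{-2}\le V\le D^2$.

*Normality.* Fix $\varepsilon>0$ and let $S=\{\alpha^2u^2>\varepsilon n\}$. Since $\alpha^2\le\ell$, on $S$ either $\ell>n/J$ or $u^2>\varepsilon J$. By (8) and Markov's inequality,

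$$
\mathbb E(\alpha^2;S)\le L_n^*+\frac{D^2}{\varepsilon J}\to0 .
$$

Hölder's inequality then gives $\mathbb E(\alpha^2u^2;S)\le D^2\{\mathbb E(\alpha^2;S)\}^{1-2/t}\to0$. This is the Lindeberg condition for $\alpha_iu_i$, and the normal limit follows.

*The variance estimate.* By truncation, the Lindeberg condition also gives $N^{-1}\sum_{I_0}\alpha_i^2u_i^2-V\to_p0$. The map $T^\circ$ does not use $I_0$, and $\hat u_i-u_i=x_i'\beta-T^\circ(x_i)$. By (13), (14) and Lemma 4.1, for $i\in I_0$,

$$
\mathbb E\{\gamma_0(x_i;a)\hat u_i-\alpha_iu_i\}^2\le2\,\mathbb E\{(\gamma-\alpha)^2u^2\}+\frac{C}n\,\mathbb E(\gamma^2\ell)\to0 .
$$

The triangle inequality in the empirical $L^2$ norm gives $\tilde V-V\to_p0$. Hence $\hat V/V\to_p1$. The last statement of the theorem follows from (1). ∎

## 8 Proofs for Growth Rates

**Proof of Theorem 3.** Let $\mu=q-1-q/p$. Then $q-p'=\mu p'$ and $\nu=(4-q)/\mu$. The condition $2/q+t/p\le1$ gives $\mu>q/2>1$, so $0<\nu<2$. It also gives Assumption 2, with $B=\kappa^{2/t}$.

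*Part 1.* Minkowski's inequality gives $\|\ell\|_{q/2}\le\kappa^2K$. For $A\ge1$ let $S=\{\ell>KA^2\}$, so that $\mathbb P(S)\le\kappa^qA^{-q}$. On $S^c$ we have $\ell\le(KA^2)^{2-q/2}\ell^{q/2-1}$. Hölder's inequality now gives

$$
\mathbb E(\alpha^2;S)\le CA^{2-q},\qquad\mathbb E(|\alpha|^{p'};S)\le CA^{p'-q},\qquad\mathbb E(\alpha^2\ell;S^c)\le CKA^{4-q}, \tag{15}
$$

with $C=\kappa^q$.

Bound the minimum in $L(m,\tau)$ by its second term on $S$ and by its first term on $S^c$. Taking $A=M(1+\tau)^{1/\mu}$ with $M\ge1$,

$$
L(m,\tau)\le C\left\{M^{2-q}+M^{4-q}K(1+\tau)^\nu/m\right\}.
$$

Since $j^22^{-j\nu}$ is bounded, $k_j(1+\tau_j)^\nu\le C\{\log n+(\sqrt n\,\delta)^\nu\}$ for all $j\le J$. Therefore

$$
L_n^*\le C\left\{M^{2-q}+M^{4-q}\left(R_n+\frac{K\log n}n\right)\right\}.
$$

Let $n\to\infty$, and then $M\to\infty$.

*A family of designs.* From now on $\tau=\sqrt n\,\delta$. Let $\chi$ be a vector of $K$ independent random signs. Independently, let $W=A\ge1$ with probability $\pi=A^{-q}$, and $W=1$ otherwise. Set $\sigma^2=\mathbb EW^2\in[1,2]$ and $x=W\chi/\sigma$. Then $Q=I$, and for every unit $v$,

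$$
\|v'x\|_q\le\|W\|_q\|v'\chi\|_4\le2^{1/q}3^{1/4}<2 .
$$

So the design lies in $\mathcal D(q,\kappa)$. Let $v$ be the first coordinate vector and $E=\{W=A\}$. On $E$ we have $\alpha^2=A^2/\sigma^2$ and $\ell=KA^2/\sigma^2$.

*Part 2.* Take $A=\max(1,\tau)^{1/\mu}$. If $\tau\ge1$, the event $E$ contributes at least $\min\{K\tau^\nu/(4n),1/2\}$ to $L_n$. If $\tau<1$, then $L_n\ge\min(K/n,1)$. In both cases $L_n\ge c\min(R_n,1)$. Now apply Theorem 1.

*Part 3.* For $s>0$ let

$$
f=\frac{s\sigma\chi_11_E}{\pi A},\qquad h=s\alpha-f .
$$

Then $\mathbb E(fx)=sv$, so $\mathbb E(xh)=0$. Also $\|f\|_p=s\sigma A^\mu$ and $\|\alpha\|_p\le1+A^{1-q/p}\le2A^\mu$. Hence $\|h\|_p\le4sA^\mu$.

Fix $\eta\in(0,1]$ with $\|e\|_t+\eta B\le D$, where $e$ is standard normal. For a small constant $c_1\le\eta/4$, choose $s$ and $A$ by

$$
s=c_1(K\tau^\nu/n)^{1/(2+\nu)},\qquad4sA^\mu=\eta\tau .
$$

Since $K\le n$ and $\tau\ge1$, we have $s\le c_1\tau$, and so $A\ge1$. The function $r=h/\sqrt n$ has $\|r\|_p\le\eta\delta$. Therefore $\mathbb P_{\beta,r}$ satisfies Assumption 1, with $r_2=0$.

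We have $s\alpha-h-f=0$ and $\alpha^2\le\ell$. So each brace in (4) is at most

$$
n\,\mathbb E\frac{f^2}\ell=\frac{\sigma^4s^2n}{KA^{4-q}}\le\frac{Cs^{2+\nu}n}{K\tau^\nu}=Cc_1^{2+\nu}.
$$

Take $c_1$ small enough that the right side of (4) is at most $1/2$. Suppose that $\mathbb P(\sqrt n|T-\beta_1|\ge s/2)<1/3$ under every $\mathbb P_{\beta,0}$ and every $\mathbb P_{\beta,r}$. Lemma 1 with $w=s/2$ would give $2/3\le1/3+1/(2\sqrt{2\pi})$, which is false. The claim follows because $R_n\le4K\tau^\nu/n$.

*Part 4.* After standardization, $x=W\chi$, where now $\chi\sim N(0,I)$. The scalar $W$ is independent of $\chi$, and on $[1,\infty)$ its density lies between two constant multiples of $w^{-q-1}$. All moments of $\alpha$ of order below $q$ are bounded, so Assumption 2 holds.

Direct integration gives (15) with $S=\{W>A\}$. The proof of part 1 then shows that $R_n\to0$ is sufficient.

For necessity, repeat the proof of part 2 with

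$$
E=\{A\le W\le2A,\ |\chi_1|\ge1,\ \|\chi\|^2\ge K/2\}.
$$

This event has probability at least $cA^{-q}$, and on it $\alpha^2\ge A^2$ and $\ell\ge KA^2/2$. Again $L_n\ge c\min(R_n,1)$, and Theorem 1 applies. ∎

**Proof of Corollary 1.** Fix $\varepsilon>0$. By (3), $\omega_n=\mathbb E(\ell;\ell>\varepsilon n/J)\to0$. For $j\le J$ let $S=\{\ell>\varepsilon n/k_j\}$. Then

$$
\mathbb E(\alpha^2\ell\,k_j/n;S^c)\le\varepsilon,\qquad\mathbb E(\alpha^2;S)\le\omega_n,\qquad n\mathbb P(S)\le k_j\omega_n/\varepsilon .
$$

By (2) and $k_j\le4^j$,

$$
\|\tau_j\alpha1_S\|_{p'}\le2^{-j}B\{n\mathbb P(S)\}^{1/2}\le B(\omega_n/\varepsilon)^{1/2}.
$$

Thus $\limsup L_n^*\le\varepsilon$. Since $\varepsilon$ is arbitrary, Theorem 2 applies. The last statement follows from $\mathbb E(\ell;\ell>m)\le\zeta_K^q/m^{(q-2)/2}$. ∎
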